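# Parity Partition Coding with Random Features: The Exact Set of Attainable Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parity partition coding treats a bank of binary classifiers as a noisy channel. This paper determines which channels can arise when the classifiers are linear heads on $m$ features. The primitive attributes are unknown thresholds on scores of unbounded precision, the features may be random and nonlinear, and the heads may be fitted with full knowledge of the task. The channels attainable on all tasks are shown to be exactly the mixtures of decision trees with $m$ leaves. This gives the probabilistic dimension complexity, under zero-one loss and at every error rate, of every Boolean function of the attributes. In particular, no random feature map of width $m$ guarantees accuracy above $1/2+m/2^{r+1}$ on the parity of $r$ attributes. The best saving of an output code over repetition is $\log_2 m\pm O(1)$, so a saving proportional to the number of attributes requires exponentially many features.

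## 1 Introduction

A multi-label classifier must recover $K$ binary attributes of an instance. Blake, Castiglione, Srinivasa and Brubaker [1] propose to train classifiers for parities of the attributes and to decode their outputs as a noisy codeword. Modelling each classifier as a binary asymmetric channel, they argue that a good code needs fewer classifiers than repetition by a factor of order $K$. They also report that parities are harder to learn than single attributes. Their remedies include a quadratic feature transformation before the last linear layer, and frozen feature extractors.

This leaves three questions. Which channels can such classifiers implement? How much of the saving survives when each classifier has $m$ features? Could another transformation, perhaps a random one, do the work of the quadratic one with far fewer features? Bounds on exact linear separability do not answer these questions, because the purpose of the code is to tolerate classifiers that often err.

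We answer all three for attributes that are thresholds on scores. Theorem 1 says that, on suitable tasks, any bank of linear heads on $m$ features has nearly the same output distribution as a random bank of $m$-leaf decision trees reading the primitive attributes. Conversely, every such bank of trees can be implemented. The lower bounds also hold for any richer family of attributes, such as halfspaces.

The features must be chosen before the task, so we make no claim about networks trained end to end. The precision of the scores in our hard tasks comes from repeated use of Ramsey's theorem and is enormous.

## 2 Prior Work

Output codes are due to Dietterich and Bakiri [2]. Daniely, Sabato and Shalev-Shwartz [3] show that random codes can give binary problems that halfspaces fit poorly. Here both the code and the feature map are arbitrary.

The number of features needed for exact separation is the sign-rank. Forster [4] proves an exponential lower bound for parities on the Boolean cube, and Bun and Juvekar [5] prove one for intersections of two halfspaces. Both bounds collapse when a constant error is allowed. For example, parities on $r$ bits have sign-rank at least $2^{r/2}$, yet $r^{O(\sqrt r)}$ features give any fixed accuracy below 1 [9].

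Kamath, Montasser and Srebro [6] define probabilistic dimension complexity, which allows both error and random features. Probabilistic sign-rank [7] and approximate sign-rank [8] are related notions. Under zero-one loss, the explicit lower bound in [6] is linear in the number of input coordinates. Bindua, Hatami, Karimi and Robere [9] give bounds for deterministic features in terms of VC dimension and monochromatic rectangles, along with non-explicit counting bounds. For the parity of $r$ thresholds their methods give bounds polynomial in $r$, whereas we obtain the optimal order $2^r$. The recent bound for random features in [10] requires a margin. Our bounds are exponential in the number of scores, not in their bit length. The latter would imply new lower bounds for threshold circuits [6, 7].

Our proof draws on several earlier ideas. The exponential weights in Lemma 1 are a standard device; see [11]. Lemma 2 extends Pór's theorem on vector sequences [12] to arrays, and its third step is the lexicographic phenomenon of Fishburn and Graham [13]. Lemma 4 was suggested by the stability of randomized structures [14] and by the theory of spreadable arrays [15], from which its variance argument comes. Ramsey's theorem is used for a learning lower bound on thresholds in [16].

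## 3 Problem Setup

Write $[n]=\{1,\dots,n\}$ and put $\operatorname{sgn}(0)=1$. An instance is a vector of scores $x\in[n]^K$.

**Definition 1.** A threshold vector $\theta\in[n]^K$ assigns to $x$ the *category* $a\in\{0,1\}^K$ with $a_i=\mathbf 1[x_i>\theta_i]$. A *task* consists of $\theta$ and, for each category $a$, a distribution $D_a$ on the instances of that category.

For example, $x_i$ may measure how grey a person's hair is, and $\theta_i$ is the point at which the annotators begin to call it grey.

There are $N$ binary outputs. Fix a partition of them into *groups* that share features. Singleton groups describe separate models, and a single group describes one shared layer.

**Definition 2.** A *linear system of width $m$* consists of:

- a random seed $\omega$;
- feature maps $\varphi_j:[n]^K\to\mathbb R^m$ that depend only on $\omega$ and are equal within a group;
- heads $w_j\in\mathbb R^m$ that depend on $\omega$ and on the task.

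Its *channel* on a task sends $a$ to the law of $(\operatorname{sgn}\langle w_j,\varphi_j(x)\rangle)_{j\le N}$, where $x\sim D_a$ is independent of $\omega$.

The seed may include random initialization, bagging and noise in the features. No norm, margin or continuity is assumed.

**Definition 3.** A *skeleton* is a rooted binary tree whose internal nodes carry labels in $[K]$. It *computes* $h:\{0,1\}^K\to\{\pm1\}$ if $h$ results from putting signs on the leaves and making each internal node either *active* or *forced*. An active node with label $i$ sends $a$ right exactly when $a_i=1$. A forced node sends every input to one fixed child.

A *tree code of width $m$* is a tuple $(h_1,\dots,h_N)$ in which the functions of each group are computed by a common skeleton with at most $m$ leaves. A *tree channel* sends $a$ to the law of $(h_j(a))_{j\le N}$ under a random tree code.

For a singleton group, the condition says that $h_j$ has a decision tree with at most $m$ leaves.

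**Theorem 1.** *Fix $K,N,m$ and the groups.*

*(a) For every tree channel of width $m$ and every $n$, some linear system of width $m$ has exactly that channel on every task.*

*(b) For every $\varepsilon>0$ and all large $n$, there is a distribution over tasks with the following property. For every linear system of width $m$, there is a tree channel of width $m$ that is within total variation distance $\varepsilon$ of the system's task-averaged channel, in every category.*

The per-category accuracies after any decoder, from which the sharpness of [1] is computed, are linear functions of the channel. We prove Theorem 1 in Section 5, after giving its consequence for coding.

## 4 Complexity Analysis and Comparison to Repetition Coding

Consider arbitrary encoding functions $f_1,\dots,f_N:\{0,1\}^K\to\{\pm1\}$, and let $\Delta$ be the least Hamming distance between the encodings of two categories. Repetition needs $K\Delta$ classifiers to reach this distance, so we call $K\Delta/N$ the *saving* of the code. A code of constant rate and constant relative distance has saving of order $K$.

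**Theorem 2.** *Let $0<\beta\le1$.*

*(a) Suppose that for every $n$ there is a system of width $m$ in which, on every task, each output $j$ is a binary asymmetric channel for $f_j$. That is, it is correct with probability $p$ on each category with $f_j=-1$ and with probability $q$ on each category with $f_j=1$, where $p,q$ may depend on $n$, $j$ and the task. If always $p+q-1\ge\beta$, then*
$$K\Delta/N\le\log_2(2m/\beta^2).$$

*(b) If instead each output is only assumed correct with probability at least $(1+\beta)/2$ on every category, then $K\Delta/N\le(\log_2m)/\beta$.*

*(c) If $r\ge3$ is odd and $2r$ divides $K$, there is a linear code of length $3Kr^2/2$ and saving at least $r-2$ that separate models of width $2^r$ compute without error.*

**Proof:** For uniform $a$, let $I(f)=\sum_i\Pr[f(a)\ne f(a\oplus e_i)]$. Flipping one attribute changes at least $\Delta$ symbols, so $K\Delta\le\sum_jI(f_j)$.

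Fix $f=f_j$, and let $g(a)$ be the mean of output $j$ in the task-averaged channel of Theorem 1(b). Then $|g-\mathbb Eh|\le2\varepsilon$ everywhere, for a random decision tree $h$ with at most $m$ leaves. We may assume that no path reads an attribute twice. A leaf of depth $d$ is then reached with probability $2^{-d}$.

(a) Here $g=\alpha+\beta'f$ for constants $\alpha$ and $\beta'\ge\beta$. Write $h^{\ge k}$ for the projection of $h$ onto Fourier levels at least $k$. The leaves of depth less than $k$ contribute a polynomial of degree less than $k$. The other leaves have total probability at most $m2^{-k}$. Hence $\|h^{\ge k}\|_2^2\le m2^{-k}$, and for $k\ge1$,
$$\beta\|f^{\ge k}\|_2\le\|g^{\ge k}\|_2\le\sqrt{m2^{-k}}+2\varepsilon .$$
Let $\varepsilon\to0$ and put $M=m/\beta^2$. The identity $I(f)=\sum_S|S|\hat f(S)^2$ (see [17]) gives
$$I(f)=\sum_{k\ge1}\|f^{\ge k}\|_2^2\le\sum_{k\ge1}\min(1,M2^{-k})\le\log_2M+1 .$$

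(b) Now $fg\ge\beta$. If $f(a)\ne f(a\oplus e_i)$, then $h(a)\ne h(a\oplus e_i)$ with probability at least $\beta-2\varepsilon$. Thus $(\beta-2\varepsilon)I(f)\le\mathbb E\,I(h)$. The quantity $I(h)$ is at most the expected depth of the leaf reached. That depth equals the entropy of the leaf, which is at most $\log_2m$. Let $\varepsilon\to0$.

(c) Split the attributes into blocks of size $2r$. In one block, let $S$ be a uniform $r$-subset and let $W$ be a fixed set of size $w\ge1$. By symmetry we may fix $S$ and randomize $W$. So $\mathbb E(-1)^{|S\cap W|}$ is the coefficient of $z^w$ in $(1-z^2)^r$, divided by $\binom{2r}{w}$. This is $0$ for odd $w$ and $-1$ for $w=2r$. Otherwise its absolute value is
$$\binom r{w/2}\Big/\binom{2r}w\le1\Big/\binom r{w/2}\le\frac1r .$$
Thus $|S\cap W|$ is odd with probability at least $\frac12-\frac1{2r}$.

Draw $3r^3$ independent sets $S$. By Hoeffding's inequality, the probability that for some $W$ the fraction of odd intersections is below $\frac12-\frac1r$ is at most $4^re^{-3r/2}<1$. Use a good choice as the parity checks of each block. The saving is at least $2r(\frac12-\frac1r)=r-2$. Each check is a tree with $2^r$ leaves, so Theorem 1(a) applies. ∎

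For fixed $\beta$, parts (a) and (c) agree up to an additive constant. Classifiers of polynomial width can save a factor of order $\log K$ and no more. A saving of order $K$ requires width $2^{\Omega(K)}$, whether or not the errors are independent.

## 5 Channel Analysis Techniques

Three techniques enter the proof of Theorem 1. The first turns trees into features. The second turns features into trees on a small subgrid. A classifier could make all its errors on that subgrid, so the third technique converts average behaviour into exact behaviour.

A *threshold tree* on a skeleton has a sign at each leaf and a real cut $t$ at each internal node. A node with label $i$ sends $x$ right exactly when $x_i>t$.

### 5.1 Tree Feature Transformation

**Lemma 1.** *For every skeleton $T$ with $m$ leaves and every $n$, there is $\varphi:[n]^K\to\mathbb R^m$ such that every threshold tree on $T$ is the sign of a nowhere-zero function $\langle w,\varphi(x)\rangle$.*

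**Proof:** For a single leaf take $\varphi=1$. Otherwise let $i$ be the root label, let $\varphi_L,\varphi_R$ serve the two subtrees, and put $\varphi=(\varphi_L,B^{x_i}\varphi_R)$. We may take all cuts in $\{\frac12,\frac32,\dots,n+\frac12\}$, so there are finitely many threshold trees. For root cut $t$ and subtree heads $w_L,w_R$, use the head $(w_L,B^{-t}w_R)$. For large $B$, the right term dominates when $x_i>t$ and the left term dominates when $x_i<t$. ∎

### 5.2 Subgrid Selection

A *subgrid of side $s$* is a product $G=G_1\times\dots\times G_K$ with all $|G_i|=s$. A *slice* is a set $\{x\in G:x_i=t\}$. We use the product Ramsey theorem [18]: if the side-$q$ subgrids of a large enough grid are coloured with a fixed number of colours, then some subgrid of any prescribed side has all its side-$q$ subgrids of one colour.

**Lemma 2.** *For all $K,m,s$ there is $n$ such that every $\varphi:[n]^K\to\mathbb R^m$ admits a subgrid $G$ of side $s$ and a skeleton $T$ with at most $m$ leaves with the following property. For every $w$, some threshold tree on $T$ agrees with $\operatorname{sgn}\langle w,\varphi(x)\rangle$ on $G$ outside at most $m-1$ slices.*

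**Proof:** We use induction on $m$.

*Step 1: a homogeneous grid.* Two tuples of points have the same *order type* if, in each coordinate, their entries compare in the same way, ties included. Split a $4m$-tuple of points into four blocks of $m$, and let $d_1,\dots,d_4$ be the determinants of their images under $\varphi$. Colour the tuple by the rank of the first block of images and by the signs, in $\{-,0,+\}$, of
$$d_1,\qquad d_1d_2-d_3d_4,\qquad d_1d_2-2d_3d_4 .$$
Colour each subgrid of side $4m$ by the table of colours of its tuples, indexed by position.

Apply the product Ramsey theorem and set aside the top $4m$ values in each coordinate. Using those values, any two remaining tuples of the same order type can be completed to side-$4m$ subgrids in which they occupy the same positions. We therefore have a grid, relabelled $[L]^K$ with $L$ as large as we like, on which colour depends only on order type.

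Let $p_t=(t,\dots,t)$ and $u_t=\varphi(p_t)$. Suppose $u_1,\dots,u_m$ are dependent, and take the least $e$ with $u_{e+1}\in\operatorname{span}(u_1,\dots,u_e)$. By homogeneity, $\varphi(x)$ lies in this span whenever all coordinates of $x$ exceed $e$. If $e=0$, a single leaf suffices. Otherwise the induction hypothesis applies, since $e<m$.

So assume they are independent. After negating one feature if necessary, $\det(\varphi(x^1),\dots,\varphi(x^m))>0$ whenever $x^1,\dots,x^m$ increase strictly in every coordinate.

*Step 2: a basis with growing ratios.* Put $\rho_k=L-m+1+k$ and $H=\{m,\dots,L-m+1\}$. For $k\in[m]$ define
$$U_k(x)=\det(u_1,\dots,u_{k-1},\varphi(x),u_{\rho_k},\dots,u_{\rho_{m-1}}).$$
These functions are positive on $H^K$. The functional defining $U_k$ vanishes on $u_1,\dots,u_{k-1}$ but not on $u_k$. These functionals therefore form a basis, and every $\langle w,\varphi\rangle$ is a linear combination of the $U_k$.

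Fix $k<m$. For $k\le t<t'\le\rho_k$, write
$$[t,t']=\det(u_1,\dots,u_{k-1},u_t,u_{t'},u_{\rho_{k+1}},\dots,u_{\rho_{m-1}})>0 .$$
For $t_1<t_2<t_3<t_4$ in this range, the three-term Plücker identity gives
$$\chi(t_1,t_2,t_3,t_4):=\frac{[t_1,t_3][t_2,t_4]}{[t_1,t_2][t_3,t_4]}=1+\frac{[t_1,t_4][t_2,t_3]}{[t_1,t_2][t_3,t_4]}>1 .$$
For five increasing indices it follows that
$$\bigl(\chi(t_1,t_2,t_3,t_4)-1\bigr)\bigl(\chi(t_2,t_3,t_4,t_5)-1\bigr)=\chi(t_1,t_2,t_4,t_5)>1 .$$
So some value of $\chi$ exceeds 2, and by homogeneity all do.

Now $U_{k+1}(p_t)/U_k(p_t)=[k,t]/[t,\rho_k]$. When $t$ increases by one within $H$, this ratio is multiplied by $\chi(k,t,t+1,\rho_k)>2$. Thus for all $k<l$, the ratio $R_{kl}=U_l/U_k$ more than doubles at each step along the diagonal of $H^K$.

*Step 3: each ratio has a dominant coordinate.* Fix $R=R_{kl}$. For $x,x'\in H^K$ that differ in every coordinate, the sign of $R(x')-R(x)$ depends only on the sign vector $\sigma$ of $x'-x$. Call it $c(\sigma)$. Then $c(-\sigma)=-c(\sigma)$ and $c(+,\dots,+)=+$.

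Say that $\sigma''$ is *between* $\sigma$ and $\sigma'$ if $\sigma''_i\in\{\sigma_i,\sigma'_i\}$ for all $i$. In that case there are $x,x',x''$ such that $x'-x$, $x''-x'$ and $x''-x$ have sign vectors $\sigma,\sigma',\sigma''$. So $c(\sigma)=c(\sigma')$ implies $c(\sigma'')=c(\sigma)$. Every vector is between $\sigma$ and $-\sigma$, so $c$ never vanishes.

Choose $\sigma,\sigma'$ that differ in just one coordinate $i$ and have different values of $c$. If $\sigma''_i=\sigma_i$, then $\sigma$ is between $\sigma'$ and $\sigma''$, which forces $c(\sigma'')=c(\sigma)$. The same holds with $\sigma,\sigma'$ exchanged. Hence $c$ is the projection onto a coordinate $i=i(k,l)$.

Passing through an intermediate point shows that $R(x')>R(x)$ whenever $x'_i\ge x_i+2$, whatever the other coordinates are. Comparing with the diagonal points $p_{x_i+2}$ and $p_{x'_i-2}$ then gives $R(x')>2^{2m}R(x)$ whenever $x'_i\ge x_i+2m+4$.

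Let $J\subset H$ be an arithmetic progression with difference $2m+4$ and $s+m^3+2$ terms. On $J^K$,
$$x'_{i(k,l)}>x_{i(k,l)}\quad\Longrightarrow\quad R_{kl}(x')>m^2R_{kl}(x).\tag{1}$$

*Step 4: the skeleton.* For a non-extreme $t\in J$, let $o_{kl}(t)$ be the maximum minus the minimum of $\log R_{kl}$ on the slice $x_{i(k,l)}=t$ of $J^K$. Let $O_{kl}$ be the sum over these $t$. For each pair, fewer than $m$ values of $t$ have $o_{kl}(t)>O_{kl}/m$. So one non-extreme $t$ has $o_{kl}(t)\le O_{kl}/m$ for all pairs.

Let $z^{j,+}$ and $z^{j,-}$ be $p_t$ with coordinate $j$ replaced by $\max J$ and $\min J$. Put
$$v_k(j)=\log U_k(z^{j,+})-\log U_k(z^{j,-}).$$
Take $k<l$ and $i=i(k,l)$. By (1), the ranges of $\log R_{kl}$ on successive slices lie one above another, so $v_l(i)-v_k(i)>O_{kl}\ge0$. For $j\ne i$, both $z^{j,\pm}$ lie in the slice $x_i=t$. Therefore
$$v_l(i)-v_k(i)>m\,|v_l(j)-v_k(j)|\qquad(j\ne i).\tag{2}$$

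Given $A\subseteq[m]$ with at least two elements, let $V>0$ be the largest $|v_l(j)-v_k(j)|$ with $k,l\in A$, attained at $j=i$. The numbers $v_k(i)$, $k\in A$, have a gap larger than $V/m$. Split $A$ at that gap. If $k$ is below the gap and $l$ is above it, then (2) forces $k<l$ and $i(k,l)=i$. Create a node with label $i$ and recurse on the two parts.

This gives a skeleton $T$ with leaf set $[m]$. If $k$ is below the left child of a node and $l$ is below the right child, then $k<l$ and $i(k,l)$ is that node's label.

*Step 5: the cuts.* Write $\langle w,\varphi\rangle=\sum_kc_kU_k$ and put $\operatorname{sgn}(c_k)$ on leaf $k$. If all $c_k$ vanish, any cuts will do. Otherwise consider a node with label $i$. Let $M_L(x)$ and $M_R(x)$ be the largest values of $|c_k|U_k(x)$ below its two children. If one is identically zero, send every input to the other child.

If neither is zero, put $Q=M_R/M_L$. For $x'_i>x_i$, apply (1) to the leaves attaining $M_L(x')$ and $M_R(x)$. This gives $Q(x')>m^2Q(x)$. If $Q\le1/m$ throughout $J^K$, send every input left. Otherwise cut at the least value $t$ of $x_i$ at which $Q>1/m$ occurs, and discard the slice $x_i=t$. Then $Q\le1/m$ for $x_i<t$ and $Q>m$ for $x_i>t$.

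We have discarded at most $m-1$ slices. At any other point, the term $c_kU_k(x)$ of the leaf reached is nonzero and is at least $m$ times each other term in absolute value. It therefore determines the sign of the sum. Take $G$ to be any side-$s$ subgrid of $J^K$. ∎

### 5.3 Ladder Extraction

This subsection uses no linear algebra and applies to classifiers of any kind. We begin with a folklore consequence of Ramsey's theorem.

**Lemma 3.** *For all $D$ and $\delta>0$, there are $n$ and a random sequence $z_1<\dots<z_D$ in $[n]$ such that any two subsequences of equal length have laws within total variation distance $\delta$.*

**Proof:** Consider a game in which one player picks the sequence. For each of the at most $4^D$ pairs $(E,E')$ of equal-sized subsets of $[D]$, the other player picks a $[0,1]$-valued function $g_{E,E'}$ on the $|E|$-subsets of $[n]$. The payoff is
$$\sum_{E,E'}\bigl(g_{E,E'}(z_E)-g_{E,E'}(z_{E'})\bigr).$$
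For large $n$ and any such functions, Ramsey's theorem gives $D$ points on whose subsets each function varies by at most $\delta4^{-D}$. The payoff is then at most $\delta$. By the minimax theorem, one random sequence has expected payoff at most $\delta$ against all functions. The largest expected payoff is the sum of the total variation distances. ∎

Given $A_0,A_1\subseteq[n]^2$, a *ladder of length $s$* consists of points $\xi_1,\dots,\xi_s,\eta_1,\dots,\eta_s$ with $(\xi_k,\eta_l)\in A_0$ for $k\le l$ and $(\xi_k,\eta_l)\in A_1$ for $k>l$. The points need not be ordered or distinct. The two sets need not be disjoint or cover $[n]^2$.

**Lemma 4.** *For all $s$ and $\varepsilon>0$, there are $n$ and a random triple $x^0<y<x^1$ in $[n]$ such that, whenever $A_0,A_1$ have no ladder of length $s$,*
$$\Pr[(x^0,y)\in A_0]+\Pr[(x^1,y)\in A_1]\le1+\varepsilon .$$

**Proof:** Choose integers $J_1,\dots,J_{2s}$ in turn so that $C_r=J_1\cdots J_{r-1}$ satisfies $C_r/J_r\le\varepsilon/(8s)$. Put $C=\prod_r(J_r+1)$. Choose $J_0$ and $\delta$ with
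$$C\sqrt{2/J_0+4\delta}\le\varepsilon/2,\qquad(2s+2)\delta\le\varepsilon/4 .$$
Take a sequence from Lemma 3 and name its terms, from left to right,
$$x^0_1,\dots,x^0_{J_0},\quad y,\quad x^1_1,\dots,x^1_{J_0},\quad\Lambda_{2s},\dots,\Lambda_1,$$
where $\Lambda_r$ is a list of $J_r$ terms. The triple is $(x^0_1,y,x^1_1)$.

The lists define a function $F:[n]^2\to\{0,1\}$ as follows. On input $(u,v)$ we maintain a rectangle $X\times Y$ containing it, initially $[n]^2$, through rounds $r=1,\dots,2s$.

- In an odd round, find the least $v'\in\Lambda_r\cap Y$ with $(u,v')\in A_0$. If there is none, stop with $F=1$. Otherwise shrink $X$ to those elements that yield the same $v'$.
- In an even round, find the least $u'\in\Lambda_r\cap X$ with $(u',v)\in A_1$. If there is none, stop with $F=0$. Otherwise shrink $Y$ to those elements that yield the same $u'$.

The procedure always stops. Otherwise the points found, named $\eta_s,\xi_s,\dots,\eta_1,\xi_1$ in order, would form a ladder. The inputs reaching round $r$ lie in at most $C_r$ disjoint rectangles, which are determined by $\Lambda_1,\dots,\Lambda_{r-1}$.

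We first show that $F$ rarely equals 1 on $A_0$. Fix $x=x^0_j$ and an odd $r$, and write $\Lambda_r$ as $\lambda_1<\dots<\lambda_{J_r}$. Let $E_l(v)$ be the event that all of the following hold:

- $(x,v)\in A_0$;
- $(x,v)$ reaches round $r$, in a rectangle $X\times Y$;
- no $l'>l$ has $\lambda_{l'}\in Y$ and $(x,\lambda_{l'})\in A_0$.

Each rectangle accounts for at most one of the events $E_l(\lambda_l)$. So some $l$ has $\Pr[E_l(\lambda_l)]\le C_r/J_r$. The event $E_l(v)$ depends only on
$$(x,\ v,\ \lambda_{l+1},\dots,\lambda_{J_r},\ \Lambda_{r-1},\dots,\Lambda_1),$$
which is a subsequence both for $v=\lambda_l$ and for $v=y$. Hence $\Pr[E_l(y)]\le C_r/J_r+\delta$. If $(x,y)\in A_0$ and the procedure stops on $(x,y)$ in round $r$, then $E_l(y)$ occurs.

The same argument applies to $(x^1_j,y)\in A_1$ and the even rounds, with $y$ held fixed and $x^1_j$ in place of $\lambda_l$. Summing over the rounds gives
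$$\Pr[(x^0_j,y)\in A_0]+\Pr[(x^1_j,y)\in A_1]\le1+\mathbb E\bigl[F(x^1_j,y)-F(x^0_j,y)\bigr]+\frac\varepsilon4+2s\delta .\tag{3}$$

We next bound the expectation in (3), on average over $j$. A run of the procedure is described by the list positions it finds and the round in which it stops. There are at most $C$ descriptions. Each fixes the value of $F$ and corresponds to a possibly empty rectangle $X\times Y$ determined by the lists. For one description, put
$$Z=\frac1{J_0}\sum_j\bigl(\mathbf 1[x^1_j\in X]-\mathbf 1[x^0_j\in X]\bigr).$$
Expand $\mathbb EZ^2$. The diagonal terms contribute at most $2/J_0$. By Lemma 3, the probability that two given distinct terms both lie in $X$ is within $\delta$ of a common nonnegative value. The coefficients of these probabilities have a negative sum, and their absolute values sum to at most 4. So $\mathbb EZ^2\le2/J_0+4\delta$.

The average over $j$ of $F(x^1_j,y)-F(x^0_j,y)$ is a sum of at most $C$ terms of the form $Z\,\mathbf 1[y\in Y]$. Its expectation is therefore at most $\varepsilon/2$. Finally, replacing $j$ by 1 on the left of (3) costs at most $2\delta$. ∎

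Let $\Sigma$ be a finite alphabet. An array $M:[n]^K\times[n]^K\to\Sigma$ *contains* a pattern $P:\{0,1\}^K\to\Sigma$ *at size $s$* if there are maps $\xi_i,\eta_i:[s]\to[n]$ with
$$M(\xi(u),\eta(v))=P\bigl(\mathbf 1[u_1>v_1],\dots,\mathbf 1[u_K>v_K]\bigr)\qquad\text{for all }u,v\in[s]^K .$$
Here $\xi$ and $\eta$ act coordinate by coordinate. The next lemma writes the average behaviour of any array as a mixture of patterns, almost all of which the array contains exactly.

**Lemma 5.** *For all $K,q,s$ and $\varepsilon>0$, there are $n$ and independent random triples $x_i^0<y_i<x_i^1$ in $[n]$, $i\in[K]$, with the following property. Write $x^a=(x_i^{a_i})_{i\le K}$. For every array $M$ over an alphabet of size at most $q$, there is a random pattern $P$ such that:*

*(i) for each $a$, the value $P(a)$ has the law of $M(x^a,y)$;*

*(ii) with probability at least $1-\varepsilon$, the array $M$ contains $P$ at size $s$.*

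**Proof:** Let $K=1$. Choose $s'$ so that every $q^2$-colouring of the pairs from $[s']$ has a monochromatic set of size $2s$. Take the triple of Lemma 4 for $s'$ and $\varepsilon$. Let $\mu_b$ be the law of $M(x^b,y)$. Call $(\sigma_0,\sigma_1)\in\Sigma^2$ *good* if $M$ contains $b\mapsto\sigma_b$ at size $s$.

Suppose $B_0\times B_1\subseteq\Sigma^2$ has no good pair. We claim that $M^{-1}(B_0),M^{-1}(B_1)$ have no ladder of length $s'$. Given such a ladder, colour $k<l$ by $(M(\xi_k,\eta_l),M(\xi_l,\eta_k))$ and take a monochromatic set $k_1<\dots<k_{2s}$. The points $\xi_{k_1},\xi_{k_3},\dots$ and $\eta_{k_2},\eta_{k_4},\dots$ would exhibit a good pair in $B_0\times B_1$. This proves the claim, and Lemma 4 gives
$$\mu_0(B_0)+\mu_1(B_1)\le1+\varepsilon .$$

Form a bipartite network with source capacities $\mu_0$, sink capacities $\mu_1$, and infinite capacity on good pairs. Every finite cut has capacity $2-\mu_0(B_0)-\mu_1(B_1)\ge1-\varepsilon$ for some such $B_0,B_1$. So there is a flow of value at least $1-\varepsilon$. Complete it to a coupling of $\mu_0$ and $\mu_1$, and let $(P(0),P(1))$ have this law.

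Now let $K>1$. First choose the triples for coordinates $2,\dots,K$, in some range $[n']$, by induction with parameters $q^2,s,\varepsilon/2$. Restrict those coordinates of $M$ to $[n']$. We can then view $M$ as a matrix in the first coordinate whose entries are arrays in the other coordinates. These entries form a finite alphabet of bounded size. Choose the first triple by the case $K=1$ for that size, $s$ and $\varepsilon/2$.

This gives a random pair of arrays $(M_0,M_1)$. Regard the pair as one array over $\Sigma^2$, and apply the induction hypothesis to it to get a random pattern $(P_0,P_1)$. Put $P(b,a')=P_b(a')$.

Given $(M_0,M_1)$, the value $P_b(a')$ has the law of $M_b$ at the random points of coordinates $2,\dots,K$. The array $M_b$ has the law of $M$ with its first coordinates set to $(x_1^b,y_1)$. This proves (i). With probability at least $1-\varepsilon$ both containments hold, and combining their maps proves (ii). ∎

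### 5.4 Proof of Theorem 1

(a) Let the seed be the random tree code. Give each group the features of Lemma 1 for its skeleton, padded with zeros. On a task with thresholds $\theta$, cut each active node with label $i$ at $\theta_i+\frac12$, and cut each forced node at $\frac12$ or $n+\frac12$. The corresponding heads output $(h_j(a))_j$ on every instance of category $a$.

(b) Let $s$ be the grid size that Lemma 2 requires to produce a subgrid of side $2m$. Apply Lemma 5 with this $s$ and the alphabet $\{\pm1\}^N$. The random task has $\theta=y$, and $D_a$ is the conditional law of $x^a$ given $y$. This is also a task on every larger grid.

The task is a function of $y$. So, for a fixed seed, the heads are functions $w_j(y)$, which we extend arbitrarily to all $y$. Define
$$M(x,y)=\bigl(\operatorname{sgn}\langle w_j(y),\varphi_j(x)\rangle\bigr)_{j\le N}.$$

We claim that any pattern $P=(P_1,\dots,P_N)$ contained in $M$ at size $s$ is a tree code of width $m$. Fix a group, with feature map $\varphi$, and apply Lemma 2 to $\varphi\circ\xi$. This gives a subgrid $G$ of side $2m$ and a skeleton $T$. Let $v_i$ be the $m$th smallest element of $G_i$.

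For $j$ in the group, the head $w_j(\eta(v))$ outputs $P_j\bigl((\mathbf 1[u_i>v_i])_i\bigr)$ at each $u\in G$. It also agrees with a threshold tree on $T$ outside at most $m-1$ slices. In each $G_i$ we can therefore pick one of the lower $m$ values and one of the upper $m$ values that avoid these slices. On the resulting cube, each node of the threshold tree is active or forced. So $T$ computes $P_j$, which proves the claim.

Now take the random pattern of Lemma 5, and replace it by a constant code whenever $M$ does not contain it at size $s$. The result is a tree channel within $\varepsilon$ of the law of $M(x^a,y)$ in every category $a$. Averaging over the seed completes the proof. ∎

## 6 Evaluating Parity Classifiers

We first treat a single derived attribute.

**Definition 4** ([6])**.** The *probabilistic dimension complexity* $\mathrm{dc}_\varepsilon(\mathcal H)$ is the least $m\ge1$ for which some random feature map $\varphi$ into $\mathbb R^m$ satisfies
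$$\mathbb E_\varphi\min_w\Pr_{x\sim D}\bigl[\operatorname{sgn}\langle w,\varphi(x)\rangle\ne h(x)\bigr]\le\varepsilon$$
for every $h\in\mathcal H$ and every distribution $D$.

For $f:\{0,1\}^K\to\{\pm1\}$, let $\mathcal H_{f,n}$ consist of the functions $x\mapsto f\bigl((\mathbf 1[x_i>\theta_i])_i\bigr)$ on $[n]^K$, as $\theta$ varies.

**Theorem 3.** *Let $0<\varepsilon<1/2$. For all large $n$, the value $\mathrm{dc}_\varepsilon(\mathcal H_{f,n})$ is the least $m$ for which a random decision tree with at most $m$ leaves computes $f$ with error at most $\varepsilon$ on every input.*

**Proof:** The construction for Theorem 1(a) works instance by instance, which gives the upper bound.

Suppose that no such random tree has at most $m$ leaves. By the minimax theorem, there are $\gamma>0$ and a distribution $\mu$ on categories under which every tree with at most $m$ leaves has error at least $\varepsilon+2\gamma$. Apply Theorem 1(b) with tolerance $\gamma$. Given any random feature map of width $m$, let the head minimize the error under $D=\sum_a\mu(a)D_a$. The task-averaged error is at least $\varepsilon+\gamma$, so some task violates Definition 4. ∎

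We now turn to parities that share one feature layer.

**Definition 5.** Let there be one output for each parity of exactly $r$ of the $K$ attributes, all in one group. The accuracy of a system on a task is averaged over the seed, the outputs and uniform categories. Let $\mathrm{acc}(K,r,m)$ be the limit, as $n\to\infty$, of the best accuracy that a system of width $m$ can guarantee on every task.

By Theorem 1 this limit exists and equals the best average accuracy of a tree code of width $m$. Put
$$A(r,k)=\tfrac12+\tfrac12\Pr\bigl[\mathrm{Bin}(r-1,\tfrac12)<k\bigr].$$

**Theorem 4.** *(a) For $m\le2^r$,*
$$\frac12+\frac{m-r}{2^{r+1}}\le\mathrm{acc}(r,r,m)\le\frac12+\frac m{2^{r+1}} .$$

*(b) For pairs of attributes, $\mathrm{acc}(K,2,m)\le\frac34+m\big/\bigl(4\binom K2\bigr)$.*

*(c) Fix integers $0\le k<r$ and a real $\alpha$ with $k<\alpha<k+1$. Then $\mathrm{acc}(K,r,\lfloor K^\alpha\rfloor)\to A(r,k)$ as $K\to\infty$.*

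**Proof:** If a path fails to read some attribute of $S$, the parity of $S$ is unbiased on the inputs that follow that path. We use this in (a) and (c).

(a) At most $m$ of the $2^r$ categories reach a leaf after reading every attribute. This gives the upper bound. The lower bound is trivial for $m\le r$. For $m>r$, take the complete tree and collapse each maximal subtree that contains none of the first $m-r$ leaves. There are at most $r$ such subtrees.

(b) Let $\mathcal S(T)$ be the family of sets whose parity $T$ computes. We show, as in Pajor's proof of the Sauer–Shelah lemma, that $|\mathcal S(T)|$ is at most the number of leaves. This holds for a single leaf.

Let the root have label $i$ and subtrees $T_L,T_R$, and let $S\in\mathcal S(T)$. If the root is forced or $i\notin S$, then $S\in\mathcal S(T_L)\cup\mathcal S(T_R)$. Otherwise, fixing $a_i$ in both ways shows that $S\setminus\{i\}\in\mathcal S(T_L)\cap\mathcal S(T_R)$. Hence $|\mathcal S(T)|\le|\mathcal S(T_L)|+|\mathcal S(T_R)|$.

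If a function computed by $T$ has accuracy above $3/4$ on a pair, then it is exact for some fixing of the other attributes. That pair lies in $\mathcal S(T)$. So at most $m$ pairs have accuracy above $3/4$.

(c) For the lower bound, use the skeleton that reads attributes $1,2,\dots,K$ in order and stops after its $k$th right turn. It has $\sum_{j\le k}\binom Kj$ leaves, which is at most $K^\alpha$ for large $K$. For the parity of $S$, make the nodes with labels in $S$ active and force the others left. All of $S$ is read exactly when fewer than $k$ of its first $r-1$ attributes equal 1. This gives accuracy $A(r,k)$.

For the upper bound, take any skeleton with at most $m=\lfloor K^\alpha\rfloor$ leaves. At each node, designate as *light* one child that has at most half of the node's leaves. Every root-to-leaf path takes at most $\log_2m$ light steps. Call $S$ *exceptional* if some path takes light steps at nodes with $k+1$ distinct labels in $S$. By a union bound, the fraction of exceptional $r$-sets is at most
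$$m\,(\log_2m)^{k+1}(r/K)^{k+1}\longrightarrow0 .$$

Let $S$ be non-exceptional, take any function computed by the skeleton, and follow the path of a uniform category. Call a node on the path *live* if it is active and reads an attribute of $S$ for the first time. At each live node the light step has probability $1/2$, independently of the past.

Suppose the path meets $r$ live nodes. Then it took fewer than $k$ light steps at the first $r-1$ of them, since otherwise the light child of the last one would show that $S$ is exceptional. So all of $S$ is read with probability at most $\Pr[\mathrm{Bin}(r-1,\frac12)<k]$, and the accuracy on $S$ is at most $A(r,k)$. ∎

The quadratic transformation of [1], together with linear and constant terms, uses $\binom K2+K+1$ features. It computes every two-attribute parity exactly through the product $(x_i-\theta_i-\frac12)(x_j-\theta_j-\frac12)$. By part (b), any random replacement with error $\varepsilon$ needs at least $(1-4\varepsilon)\binom K2$ features. With $o(K^2)$ features the guaranteed accuracy is at most $3/4+o(1)$, and $K+1$ features already give $3/4$.

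Part (c) shows that accuracy rises in steps at integer powers of $K$. For four-attribute parities the successive values are $\frac12,\frac9{16},\frac34,\frac{15}{16}$, and the multilinear features of degree at most four give accuracy 1.

## 7 Conclusion

For threshold attributes of unbounded precision, linear heads on $m$ random features can guarantee exactly the channels of random $m$-leaf trees. This determines the width needed for every derived attribute at every error rate. It also shows that the quadratic transformation of Blake et al. is asymptotically optimal at small error, and that the saving from output coding is logarithmic in the width. The least precision at which these conclusions hold remains open.
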